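\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mainlemma}[theorem]{Main Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\DT}{\mathrm{DT}}
\newcommand{\UDT}{\mathrm{UDT}}
\newcommand{\MS}{\mathrm{MSSC}_f}
\newcommand{\UMS}{\mathrm{UMSSC}_f}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}

\title{A $(1+\e)$-Equivalence between Correlated Pandora's Box\\ and Uniform Decision Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We study Pandora's Box ($\PB$) with an explicit correlated prior on $m$ scenarios, against the optimal fully adaptive policy. Chawla, Gergatsouli, McMahan and Tzamos showed that an $\alpha$-approximation for Uniform Decision Tree ($\UDT$) gives an $O(\alpha\log\alpha)$-approximation for $\PB$, and that an $\alpha$-approximation for $\PB$ gives an $O(\alpha)$-approximation for $\UDT$. We improve both bounds to $(1+\e)\alpha$ for every fixed $\e>0$. With arbitrary opening costs in place of unit costs, the first bound is still $(1+\e)\alpha$ and the second is $(1+\e)\alpha+1$.

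We also improve on the known $O(\log m)$-approximation for unit-cost $\PB$. We obtain ratio $O(1+\log m/\log k)$ in time $n^{O(k)}$ times a polynomial, where $n$ is the number of boxes. If each box takes a bounded number of values, we obtain ratio $O(\log m/\log\log\log m)$ in polynomial time.

\section{Introduction}

A buyer who collects price quotes pays for each inquiry, and must decide both whom to ask next and when to settle. Weitzman's \textsc{Pandora's Box} problem \cite{Wei79} models this situation. There are $n$ boxes with hidden values, and opening a box reveals its value at a cost. The objective is to minimize the total opening cost plus the smallest value seen. For independent values an index rule is optimal. For correlated values a box also carries information about the other boxes, and a good policy has to combine searching with learning.

Chawla, Gergatsouli, McMahan and Tzamos \cite{CGMT23} related the correlated problem to two problems that have no stopping decision. In \textsc{Uniform Decision Tree} one must identify a uniformly random scenario. In \textsc{Min Sum Set Cover with Feedback} ($\MS$) one must find an element that covers the scenario. Their reduction from $\PB$ to $\UDT$ turns ratio $\alpha$ into $O(\alpha\log\alpha)$. This leaves open whether the stopping decision and the non-uniform prior make $\PB$ asymptotically harder. \textbf{We show that together they cost only a factor of $1+\e$.}

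\subsubsection*{Contribution 1: An equivalence that preserves the ratio.}

The table gives the ratio obtained from an $\alpha$-approximation oracle. Our reductions are deterministic and run in polynomial time for fixed $\e$.

\begin{center}
\begin{tabular}{lllcc}
Problem & Oracle & Costs & \cite{CGMT23} & This paper\\ \hline
$\PB$ & $\UDT$ & unit or arbitrary & $O(\alpha\log\alpha)$ & $(1+\e)\alpha$\\
$\UDT$ & $\PB$ & unit & $O(\alpha)$ & $(1+\e)\alpha$\\
$\UDT$ & $\PB$ & arbitrary & $O(\alpha)$ & $(1+\e)\alpha+1$
\end{tabular}
\end{center}

The factor $\log\alpha$ in \cite{CGMT23} arises because the optimal cost of one scenario can be charged in $\log\alpha$ phases. We instead partition the scenarios by their cost under a policy that we already have, and solve each part separately. Each scenario is then charged once. The remaining overhead is a small fraction of the cost of the old policy, so repeating the step makes it negligible.

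Within one part, we represent a value $v$ by a search for a hidden target that has expected cost about $v$. The oracle is free to interleave this search with opening boxes, and a potential argument shows that it gains nothing by doing so.

\subsubsection*{Contribution 2: Sublogarithmic approximations.}

To our knowledge, the best previous polynomial-time ratio for $\PB$ is $O(\log m)$, even with unit costs and a constant number of values per box \cite{CGMT23}. In that case we achieve $O(\log m/\log\log\log m)$. With unit costs and unrestricted values we achieve $\eta\log m+O(1)$ for every fixed $\eta>0$.

Decision trees with a non-uniform prior are NP-hard to approximate within $c\log m$ for some $c>0$ \cite{CPRAM11}. So unless $\mathrm{P}=\mathrm{NP}$, that problem is strictly harder to approximate than unit-cost $\PB$, as suggested in \cite{CGMT23}.

\subsection{Related work}

Approximation algorithms for correlated $\PB$ were first given in \cite{CGTTZ20}, against the weaker benchmark of policies with a fixed opening order. The constant for that benchmark was improved in \cite{GT23}, and Bansal, Huang and Zhu \cite{BHZ25} reached $4$, which matches the hardness of \textsc{Min Sum Set Cover} \cite{FLT04}. For the fully adaptive benchmark the closest work is \cite{CGMT23}. That paper also has a reduction that loses only a factor of $2$, but it keeps the non-uniform prior and introduces non-unit costs, so it cannot use a $\UDT$ oracle. We do not consider its model of mixtures of product distributions.

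Optimal decision trees admit $O(\log m)$-approximations with arbitrary costs \cite{GB09,GNR17}; see \cite{Szy26} for a recent simple algorithm. For unit-cost $\UDT$, Li, Liang and Mussmann \cite{LLM20} proved that greedy has ratio $O(\log m/\log\OPT)$.

Several of our tools have earlier sources. From \cite{CGMT23} we take the outside option, its simulation by a linear search, and the copying of scenarios to make a prior uniform. Section~\ref{sec:dt} refines their two constructions relating $\MS$ and decision trees. Restarting at widely spaced, randomly shifted times is the method of Sitters \cite{Sit14} for latency problems. Rounding the prior is standard \cite{GB09}, and exhaustive search over the top levels of a tree is combined with greedy in \cite{LLM20}.

\section{Preliminaries}

In each problem, one of $m$ scenarios is drawn with known probability $p_s>0$. There are $n$ tests, boxes or elements, with costs $c_i>0$. In the \emph{unit-cost model} all $c_i$ equal $1$, and in the \emph{arbitrary-cost model} they are unrestricted. All finite input numbers are rational, and $\log$ has base $2$.

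\subsubsection*{Optimal Decision Tree}
Each test has an outcome determined by the scenario, and every two scenarios differ on some test. The goal in $\DT$ is to identify the scenario at minimum expected cost. $\UDT$ is the case $p_s=1/m$. As in \cite{CGMT23}, a test may have any number of outcomes.

\subsubsection*{Pandora's Box}
Box $i$ has value $v_{is}\in[0,\infty]$ in scenario $s$, and every scenario has some finite value. A policy opens at least one box. It pays its opening costs plus the smallest value it has seen.

\subsubsection*{Min Sum Set Cover with Feedback}
Each element covers a known set of scenarios, and every scenario is covered by some element. A policy picks elements until one covers the realized scenario, and pays their total cost. An element that does not cover the scenario returns feedback determined by the scenario. $\UMS$ is the case $p_s=1/m$. In $\MS$ and $\PB$, several scenarios may behave identically.

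\subsubsection*{Policies and notation}
Policies are explicit deterministic decision trees. We remove repeated actions and unreachable nodes, so a policy has at most $m(n+1)$ nodes. We write $\cost_s(\pi)$ for the cost of $\pi$ in scenario $s$, and $\cost(\pi)=\sum_sp_s\cost_s(\pi)$. We also write $p(G)=\sum_{s\in G}p_s$. For $\alpha\ge1$ and $\beta\ge0$, an \emph{$(\alpha,\beta)$-approximation} returns a policy of cost at most $\alpha\OPT+\beta$. An $\alpha$-approximation has $\beta=0$.

\section{Overview of the Reductions and Their Consequences}\label{sec:road}

\begin{theorem}[Equivalence]\label{thm:main}
Fix $\e\in(0,1]$. Let $A$ and $B$ be any two of $\PB$, $\MS$, $\UMS$ and $\UDT$.
\begin{enumerate}
\item In the unit-cost model, an $\alpha$-approximation oracle for $B$ gives a polynomial-time $(1+\e)\alpha$-approximation for $A$. The oracle is called on instances with $O_\e(n+m)$ tests and $O_\e(m^2)$ scenarios.
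\item In the arbitrary-cost model the same holds with $O_\e(m)$ scenarios, except that the ratio is $(1+\e)\alpha+1$ when $A=\UDT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $A\to B$ for a reduction from $A$ to $B$. Claims~\ref{cl:mspb} and~\ref{cl:msdt} give $\UMS\to\MS\to\PB$ and $\UMS\to\UDT$ with no loss. Theorem~\ref{thm:pb} gives $\PB\to\UMS$, and Theorem~\ref{thm:udt} gives $\UDT\to\UMS$. Every ordered pair of problems is joined by a path that uses at most one of these two theorems.
\end{proof}

\subsection{Approximating Pandora's Box}

We combine the reductions with the following result.

\begin{theorem}[{\cite[Theorem 3.1]{LLM20}}, uniform prior]\label{thm:llm}
On a unit-cost $\UDT$ instance with $M$ scenarios, any number of outcomes per test and $\OPT>1$, the polynomial-time greedy algorithm has cost at most $12\log M\cdot\OPT/\log\OPT$.
\end{theorem}

\begin{corollary}\label{cor:alg}
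Unit-cost $\PB$ has the following approximation algorithms.
\begin{enumerate}
\item For every integer $k\ge2$, ratio $O(1+\log m/\log k)$ in time $n^{O(k)}$ times a polynomial in the input size.
\item If each box takes at most $K\ge2$ distinct values, ratio $O\bigl(\log m/\log(2+\log_K\log m)\bigr)$ in polynomial time.
\end{enumerate}
\end{corollary}

For $k=\lceil m^\gamma\rceil$ with $\gamma\in(0,1)$, the first part gives ratio $O(1/\gamma)$ in subexponential time, where \cite{CGMT23} has $\tilde O(1/\gamma)$. The ratio in the second part is $o(\log m)$ whenever $K=(\log m)^{o(1)}$.

\subsection{Ratios that grow with the number of scenarios}

If $\alpha$ depends on the instance size, passing from $m$ to $m^2$ scenarios could hide a constant factor. This loss can be avoided.

\begin{corollary}\label{cor:lead}
Let $f$ be nondecreasing and unbounded, with $f(m)/\log m$ nonincreasing for large $m$. Suppose unit-cost $\UDT$ has a polynomial-time $f(m)$-approximation. Then for every fixed $\e>0$, unit-cost $\PB$ has a polynomial-time algorithm with ratio $(1+\e)f(m)$ for all sufficiently large $m$.
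\end{corollary}

Both corollaries are proved in Appendix~\ref{app:road}. We have not optimized the running times, and the constants hidden in $O_\e$ are doubly exponential in $1/\e^2$.

\section{Relating Pandora's Box and $\MS$}\label{sec:pb}

One direction is known, and we recall its proof.

\begin{claim}[\cite{CGMT23}]\label{cl:mspb}
An $\alpha$-approximation for $\PB$ gives an $\alpha$-approximation for $\MS$, with the same $n$, $m$ and costs.
\end{claim}

\begin{proof}
Number the possible feedbacks by positive integers. Let $v_{is}=0$ if $i$ covers $s$. Otherwise let $v_{is}$ be $\sum_jc_j$ plus the number of the feedback. A covering policy is a $\PB$ policy of the same cost. A $\PB$ policy that stops without seeing $0$ can instead open all remaining boxes, and this does not increase its cost.
\end{proof}

For the other direction, let $h=\min\{n,m\}$ in the unit-cost model and $h=1$ in the arbitrary-cost model.

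\begin{theorem}[$\PB$ to $\UMS$]\label{thm:pb}
For every $\e\in(0,1]$ there is a constant $C$ such that the following holds in each cost model. Suppose we have an $(\alpha,\beta)$-approximation oracle for $\UMS$ instances with at most $n+Ch$ elements and $Cmh$ scenarios. Then we can compute in polynomial time a $\PB$ policy of cost at most $(1+\e)(\alpha\OPT+\beta)$.
\end{theorem}

Throughout the proof, $\pi^*$ is an optimal $\PB$ policy, $X_s=\cost_s(\pi^*)$, and
\[
\delta=\frac1{\lceil18/\e\rceil},\qquad L=\frac1{\delta^2},\qquad R=2^L.
\]

\subsubsection*{An intermediate problem at a single scale}

Let $w$ be an integer power of two, possibly less than $1$, and let $T=Rw$. We add an outside option of value $T$ and define
\[
\cost^T_s(\rho)=(\text{opening cost of $\rho$ in }s)+\min\{T,\ \text{smallest value seen by $\rho$ in }s\}.
\]
Here $\rho$ may open no box, in which case it pays $T$. A policy $\rho$ built for a subset of the scenarios ends if it sees an outcome that is missing from its tree. Thus $\cost^T_s(\rho)$ is defined for every $s$. We first solve this problem with additive error $O(w)$, and then combine different scales $w$.

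\subsection{Turning values into search}\label{sec:gadget}

Let $U$ be a nonempty multiset of scenarios and $b$ a positive integer. The \emph{level} of a value $v$ is $\ell(v)=\lfloor\min\{v,T\}/w\rfloor\in\{0,\dots,R\}$. We define a $\UMS$ instance $J$ as follows.

\begin{itemize}
\item The scenarios are the triples $(s,\sigma,u)$, where $s\in U$, $\sigma$ is a permutation of $[2R-1]$, and $u\in[b]$. We call $(\sigma(1),u)$ the \emph{target}.
\item Each box $i$ is an element of cost $c_i$. Let $\ell=\ell(v_{is})$. If $\ell=0$, the element covers $(s,\sigma,u)$. Otherwise it returns $v_{is}$ and the unordered set $\{\sigma(1),\dots,\sigma(2\ell-1)\}$.
\item Each pair in $[2R-1]\times[b]$ is an element of cost $g=w/b$, called a \emph{guess}. It covers the scenarios whose target is that pair, and returns the same feedback on all others.
\end{itemize}

A smaller value therefore leaves fewer candidates for the target.

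\begin{lemma}\label{lem:gadget}
We have $\OPT(J)\le\E_{s\in U}[X_s]$. From any policy $\tau$ for $J$ we can compute, in time polynomial in the size of $J$, a policy $\rho$ with $\E_{s\in U}[\cost^T_s(\rho)]\le\cost(\tau)+\frac32w$.
\end{lemma}

The additive error occurs only in the second inequality, so the oracle does not multiply it by $\alpha$. Choosing $U$ by rounding the prior gives the next lemma. Both lemmas are proved in Appendix~\ref{app:pb}.

\begin{lemma}[One scale]\label{lem:scale}
Given $w$, a nonempty set $G$ of scenarios and the oracle of Theorem~\ref{thm:pb}, we can compute in polynomial time a policy $\rho$ with
\[
\sum_{s\in G}p_s\min\{\cost^T_s(\rho),\,T/\delta\}\le\sum_{s\in G}p_s\bigl((1+\delta)\alpha X_s+\beta+4w\bigr).
\]
\end{lemma}

\subsection{Improving a given policy}

\begin{mainlemma}\label{lem:improve}
Given a $\PB$ policy $\pi$ of finite cost and the oracle of Theorem~\ref{thm:pb}, we can compute in polynomial time a policy $\pi'$ with
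\[
\cost(\pi')\le(1+\delta)^2(\alpha\OPT+\beta)+6\delta\,\cost(\pi).
\]
\end{mainlemma}

\begin{proof}
Write $Y_s=\cost_s(\pi)$, so that $0<Y_s<\infty$.

\paragraph{Choosing the scales.}
For a shift $a\in\{0,\dots,L-1\}$, let $w_j=2^{a+jL}$ for $j\in\mathbb Z$. Let $j(s)$ be the index with $w_{j(s)}\le Y_s<w_{j(s)+1}$. As $a$ varies, $w_{j(s)}$ takes each of the values $2^{\lfloor\log Y_s\rfloor-d}$, $0\le d<L$, exactly once. These values sum to at most $2Y_s$. By trying all shifts we find one for which
\begin{equation}\label{eq:shift}
\Delta:=\sum_sp_sw_{j(s)}\le\frac2L\cost(\pi)=2\delta^2\cost(\pi).
\end{equation}
Let $G_j=\{s:j(s)=j\}$ and $T_j=Rw_j=w_{j+1}$. For each nonempty $G_j$, let $\rho_j$ be the policy from Lemma~\ref{lem:scale} for $G_j$ and $w_j$.

\paragraph{The new policy.}
The policy $\pi'$ has one phase for each nonempty $G_j$, in increasing order of $j$. Phase $j$ has two steps.
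\begin{enumerate}
\item Run $\rho_j$ from its root. Interrupt it if the next box would take the opening cost of this run above $T_j/\delta$. If it ends uninterrupted and has seen a value below $T_j$, stop.
\item Otherwise run $\pi$ from its root. Interrupt it if the next box would take the opening cost of this run above $T_j$. If it ends uninterrupted, and its opening cost plus its smallest value is below $T_j$, stop.
\end{enumerate}
Since $Y_s<T_{j(s)}$, scenario $s$ stops in phase $j(s)$ at the latest. We can write down the tree of $\pi'$ by running it on every scenario.

\paragraph{The cost of one scenario.}
Charge each phase for the boxes in its runs, including boxes that were opened before. Charge the last phase also for the value that caused the stop. The total charge is at least $\cost_s(\pi')$.

Phase $j$ is always charged at most $T_j/\delta+T_j$. The phases before $j(s)$ are therefore charged at most
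\[
\frac{1+\delta}{\delta}\sum_{j<j(s)}w_{j+1}\le\frac{1+\delta}{\delta}\cdot\frac R{R-1}\,w_{j(s)}\le\frac2\delta w_{j(s)}.
\]
Suppose $s$ reaches phase $j=j(s)$. If $\rho_j$ is not interrupted, this phase is charged at most $\cost^{T_j}_s(\rho_j)$, because the second step replaces the outside option $T_j$ by $Y_s<T_j$. If $\rho_j$ is interrupted, then $\cost^{T_j}_s(\rho_j)>T_j/\delta$. In both cases the phase is charged at most $(1+\delta)\min\{\cost^{T_j}_s(\rho_j),T_j/\delta\}$.

\paragraph{The total cost.}
The sets $G_j$ partition the scenarios, so Lemma~\ref{lem:scale} gives
\[
\cost(\pi')\le(1+\delta)\bigl((1+\delta)\alpha\OPT+\beta+4\Delta\bigr)+\frac2\delta\Delta
\le(1+\delta)^2(\alpha\OPT+\beta)+\frac3\delta\Delta.
\]
Here we used $4(1+\delta)\le1/\delta$. The lemma follows from \eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pb}]
Start with the policy that opens every box. Since $\OPT\ge\min_ic_i$, its cost is at most $B\cdot\OPT$, where $B=1+\sum_ic_i/\min_ic_i$. Apply Main Lemma~\ref{lem:improve} for $r=\lceil\log(B/\delta)\rceil$ rounds. The number $r$ is polynomial in the input size. In every round each $Y_s$ is a sum of at most $n+1$ input numbers, so the whole computation takes polynomial time. Since $6\delta\le1/2$, the final cost is at most
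\[
\frac{(1+\delta)^2}{1-6\delta}(\alpha\OPT+\beta)+2^{-r}B\cdot\OPT\le(1+18\delta)(\alpha\OPT+\beta),
\]
and $18\delta\le\e$.
\end{proof}

\section{Relating $\MS$ and Optimal Decision Tree}\label{sec:dt}

In \cite{CGMT23}, covering is reduced to identification by letting a covering element reveal the scenario, which gives ratio $\alpha+1$. Doubling the scenarios makes this reduction exact.

\begin{claim}\label{cl:msdt}
An $(\alpha,\beta)$-approximation for $\UDT$ on $2m$ scenarios gives an $(\alpha,\beta)$-approximation for $\UMS$ on $m$ scenarios, with the same $n$ and costs.
\end{claim}

\begin{proof}
Replace $s$ by two scenarios $(s,0)$ and $(s,1)$. On $(s,z)$, test $i$ returns the pair $(s,z)$ if element $i$ covers $s$. Otherwise it returns the feedback of $i$ on $s$. Every run of a tree identifies $(s,z)$ exactly when it first performs a test that covers $s$. So the policies of the two instances correspond, with equal costs.
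\end{proof}

\begin{theorem}[$\UDT$ to $\UMS$]\label{thm:udt}
Fix $\e\in(0,1]$. An $\alpha$-approximation oracle for $\UMS$ instances with at most $n+m$ elements and $m$ scenarios gives a polynomial-time algorithm for $\UDT$. Its ratio is $(1+\e)\alpha$ in the unit-cost model and $(1+\e)\alpha+1$ in the arbitrary-cost model.
\end{theorem}

The following lemma removes additive errors.

\begin{lemma}\label{lem:look}
Consider a unit-cost $\UDT$ instance. Suppose an algorithm is an $(\alpha,\alpha\kappa)$-approximation on the restriction of the instance to any set of scenarios. Then for every integer $k\ge1$, ratio $\alpha(1+\kappa/k)$ can be achieved with $(n+1)^{O(k)}\mathrm{poly}(m)$ time and calls to the algorithm.
\end{lemma}

\begin{proof}
Consider the trees that perform up to $k$ tests adaptively, and then run the algorithm on the remaining scenarios if there is more than one. There are at most $m(n+1)^k$ histories of length at most $k$, so dynamic programming finds the best such tree.

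One candidate follows an optimal tree for $k$ tests. By Markov's inequality, it calls the algorithm with probability at most $\OPT/k$. Each call can be compared with the corresponding subtree of the optimal tree. So this candidate costs at most $\alpha\OPT+\alpha\kappa\OPT/k$.
\end{proof}

\paragraph{The covering instance.}
Take a $\UDT$ instance with $m\ge2$. Following \cite{CGMT23}, form a $\UMS$ instance $J'$ in which each test is an element that returns its outcome and covers nothing. For each $s$, add a \emph{query} of cost $e_s>0$ that covers only $s$ and gives no other information. Running an optimal tree and then making one query shows that
\begin{equation}\label{eq:optq}
\OPT(J')\le\OPT+\frac1m\sum_se_s.
\end{equation}

\paragraph{Simulating a covering policy.}
We simulate a policy $\tau$ for $J'$ step by step. When $\tau$ picks a test, we perform it. When $\tau$ queries $s$, we \emph{mark} $s$ and continue as if the query had failed. We may also perform additional tests. A scenario is \emph{live} if it agrees with all tests performed so far.

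An unmarked live scenario reaches the current node of $\tau$ in $J'$ and is still uncovered there. So the simulation can continue as long as such a scenario exists, and each such scenario pays for the next step in $J'$. Summing over all steps $x$ in the tree of the simulation gives
\begin{equation}\label{eq:sim}
\sum_x(\text{cost of $x$ in }J')\cdot\#\{\text{unmarked live scenarios just before }x\}\le m\,\cost(\tau).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:udt} for unit costs]
Let $e_s=1$ for all $s$, and simulate the oracle's policy $\tau$ until only one scenario is live. Skip any test that is constant on the live scenarios, since its outcome is known. Whenever a query creates a second marked live scenario, perform a test that separates the two, as in \cite{CGMT23}. Then at most one live scenario is marked before each step, and each step performs at most one test.

Every performed test splits the live set, so the resulting tree has at most $m-1$ internal nodes. Its total cost over all scenarios is the sum of the numbers of live scenarios at these nodes. By \eqref{eq:sim}, the unmarked scenarios contribute at most $m\,\cost(\tau)$. The marked ones contribute at most $m-1$. By \eqref{eq:optq}, the expected cost is at most
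\[
\cost(\tau)+1\le\alpha(\OPT+1)+1\le\alpha(\OPT+2).
\]
The same argument applies to every subset of the scenarios. Lemma~\ref{lem:look} with $\kappa=2$ and $k=\lceil2/\e\rceil$ completes the proof.
\end{proof}

Arbitrary costs need a different argument, which is given in Appendix~\ref{app:costs}.

\appendix

\section{Proofs from Section~\ref{sec:pb}}\label{app:pb}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
To bound $\OPT(J)$, follow $\pi^*$ and ignore the revealed sets. If a value of level $0$ appears, the scenario is covered at cost at most $X_s$. Otherwise $\pi^*$ stops with a smallest value $v$ of some level $\ell\ge1$, which depends only on $s$. Given $s$ and the set $A=\{\sigma(1),\dots,\sigma(2\ell-1)\}$, the target is uniform on $A\times[b]$. Guessing these pairs in lexicographic order has expected cost
\[
g\,\frac{(2\ell-1)b+1}2=\Bigl(\ell-\frac12\Bigr)w+\frac g2\le\ell w\le v.
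\]
Hence $\OPT(J)\le\E_{s\in U}[X_s]$.

\paragraph{Constructing the policy.}
A \emph{history} $H$ is a sequence of (box, value) pairs that is consistent with some $s\in U$. Let $\ell(H)$ be the smallest level of a value in $H$, with $\ell(\emptyset)=R$. Let
\[
\lambda(H)=\max\{0,\ (\ell(H)-\tfrac12)w\}.
\]
For an internal node $x$ of $\tau$, let $H(x)$ be the history of boxes and values on the path to $x$. It omits the guesses and the revealed sets. Let $I(H)$ be the set of boxes that $\tau$ picks at some node $x$ with $H(x)=H$. Define
\begin{equation}\label{eq:W}
W(H)=\min\Bigl\{\lambda(H),\ \min_{i\in I(H)}\Bigl(c_i+\sum_v\Pr_{s\in U}[v_{is}=v\mid H]\;W(H,(i,v))\Bigr)\Bigr\},
\end{equation}
where a minimum over the empty set is $\infty$. The recursion from the empty history visits only the histories $H(x)$ and at most $|U|$ further histories for each node $x$. So it takes polynomial time.

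Let $\rho$ follow the minimizing choices in \eqref{eq:W}, and stop when the minimum is $\lambda(H)$. Its expected opening cost plus its expected final $\lambda$ equals $W(\emptyset)$. At any history $H$, the minimum of $T$ and the values seen is at most $(\ell(H)+1)w\le\lambda(H)+\frac32w$. It therefore suffices to prove that $W(\emptyset)\le\cost(\tau)$.

\paragraph{The distribution at a node.}
Fix an internal node $x$ and write $H=H(x)$. The scenario is uncovered at $x$, so $\ell(H)\ge1$. Let $A$ be the smallest set revealed on the path to $x$, or $A=[2R-1]$ if none was revealed. The set $A\times[b]$ has $Z=(2\ell(H)-1)b$ pairs, and so
\begin{equation}\label{eq:WZ}
0\le W(H)\le\lambda(H)=gZ/2.
\end{equation}
Let $y(x)>0$ be the fraction of $A\times[b]$ that has not been guessed on the path to $x$.

Let $P_0$ be the distribution of $(\sigma,u)$ conditioned only on the sets revealed on this path, and let $\E_0$ denote its expectation. Let $F$ be the event that the target is not among the guesses on the path. Reaching $x$ is the conjunction of a condition on $s$ and a condition on $(\sigma,u)$. So conditioned on reaching $x$, these two are independent. The scenario $s$ is uniform on the members of $U$ consistent with $H$, and $(\sigma,u)$ has distribution $P_0(\cdot\mid F)$. Under $P_0$ the target is uniform on $A\times[b]$. Hence $P_0(F)=y(x)$, and at $x$ the target is uniform on the unguessed pairs of $A\times[b]$.

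\paragraph{The potential.}
Let $V(x)$ be the expected remaining cost of $\tau$, conditioned on reaching $x$. We prove by induction from the bottom of the tree that
\begin{equation}\label{eq:pot}
V(x)\ge y(x)\,W(H(x)).
\end{equation}
At the root $y=1$, so this gives $W(\emptyset)\le\cost(\tau)$. Write $y=y(x)$. There are two cases.

\begin{enumerate}
\item \textbf{$\tau$ makes a guess at $x$.} If the guess is not an unguessed pair of $A\times[b]$, it fails and leaves $y$ and $H$ unchanged, so \eqref{eq:pot} follows by induction. Otherwise let $z=yZ\ge1$. The guess fails with probability $(z-1)/z$, and the unguessed fraction then becomes $(z-1)/Z$. Since $(z-1)^2/z\ge z-2$, induction and \eqref{eq:WZ} give
\[
V(x)\ge g+\frac{(z-1)^2}{zZ}W(H)\ge yW(H)+g-\frac2ZW(H)\ge yW(H).
\]

\item \textbf{$\tau$ picks box $i$ at $x$.} Condition also on $v_{is}=v$. This does not change the distribution of $(\sigma,u)$. We claim that the expected cost after this step is at least $y\,W(H,(i,v))$.

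If $\ell(v)=0$, both quantities are $0$. Otherwise the smallest revealed set at the child is $A'=\{\sigma(1),\dots,\sigma(d)\}$, where $d=\min\{|A|,2\ell(v)-1\}$. Let $y'$ be the unguessed fraction of $A'\times[b]$. The distribution $P_0$ is invariant under permuting the first $d$ entries of $\sigma$. So under $P_0$, given $A'$, the target is uniform on $A'\times[b]$. It follows that $P_0(F\mid A')=y'$ and $\E_0[y']=y$. Therefore
\[
\E_0[y'\mid F]=\frac{\E_0[(y')^2]}{y}\ge\frac{(\E_0[y'])^2}y=y.
\]
By induction, the remaining cost at each child is at least $y'\,W(H,(i,v))$. This proves the claim.

Finally, $y\le1$ and $i\in I(H)$, so
\[
V(x)\ge c_i+y\sum_v\Pr[v_{is}=v\mid H]\,W(H,(i,v))\ge yW(H).\qedhere
\]
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
In the unit-cost model we handle very small and very large $w$ without the oracle.

\paragraph{Unit costs and $w<1$.}
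Let $D=R/\delta$, which is a constant integer with $T\le\delta D$. Among policies that open at most $D$ boxes, find one that minimizes $\sum_{s\in G}p_s\cost^T_s$. This is a dynamic program over at most $m(n+1)^D$ histories. One candidate is $\pi^*$ cut off after $D$ boxes. It pays at most $X_s$ on a scenario that is not cut off, and at most $D+T\le(1+\delta)X_s$ on one that is.

\paragraph{Unit costs and $w\ge h$.}
While two scenarios consistent with the observations differ on some box, open such a box. This happens at most $m-1$ times, and afterwards all values are known. Then open the box of smallest value, if it is still closed. This policy opens at most $h$ boxes, so it pays at most $h+\min_iv_{is}\le w+X_s$.

\paragraph{All other cases.}
In the unit-cost model, $w$ is now an integer with $1\le w<h$. We take $b=w$, so that guesses have unit cost. In the arbitrary-cost model we take $b=1$.

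Let $q=\delta\,p(G)/(R|G|)$, and let $U$ contain $\nu_s=\lfloor p_s/q\rfloor$ copies of each $s\in G$. Then $0<|U|\le Rm/\delta$. The instance $J$ of Section~\ref{sec:gadget} has at most $n+2Rh$ elements and at most $(R/\delta)(2R-1)!\,mh$ scenarios. So we may take $C=(R/\delta)(2R-1)!$.

Run the oracle on $J$ and apply Lemma~\ref{lem:gadget}. This gives a policy $\rho$ with
\[
\sum_{s\in G}q\nu_s\cost^T_s(\rho)\le\sum_{s\in G}q\nu_s\bigl(\alpha X_s+\beta+\tfrac32w\bigr)\le\sum_{s\in G}p_s\bigl(\alpha X_s+\beta+\tfrac32w\bigr).
\]
The probability lost in rounding is $\sum_{s\in G}(p_s-q\nu_s)\le q|G|$. It contributes at most $q|G|\cdot T/\delta=w\,p(G)$ to the left side of the lemma. So in this case the lemma holds even with $\frac52w$ in place of $4w$.
\end{proof}

\section{Proofs from Section~\ref{sec:road}}\label{app:road}

We first rewrite Theorem~\ref{thm:llm} as a guarantee with an additive term.

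\begin{lemma}\label{lem:greedy}
Unit-cost $\UDT$ on at most $M$ scenarios has a polynomial-time algorithm whose cost is at most $\frac{36\log(2M)}{\log k}(\OPT+k)$ for every real $k\ge2$.
\end{lemma}

\begin{proof}
We may assume that there are at least two scenarios. Attach a uniform bit to the scenario, and add one test that reveals only this bit. The new optimum $x$ satisfies $2\le x\le\OPT+1$. By Theorem~\ref{thm:llm}, greedy costs at most $12\log(2M)\,x/\log x$ on the new instance. Fixing the bit to its better value gives a tree for the original instance of no larger cost.

If $x\ge k$, then $x/\log x\le x/\log k$. If $2\le x\le k$, then $x/\log x\le\max\{2,k/\log k\}\le2k/\log k$. Both bounds are at most $3(\OPT+k)/\log k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Assume $n,m\ge2$. Apply Theorem~\ref{thm:pb} with $\e=1$, followed by Claim~\ref{cl:msdt}. The resulting $\UDT$ instances have $O(n)$ tests and $O(m^2)$ scenarios. On them, Lemma~\ref{lem:greedy} is a $(\Gamma,\Gamma k)$-approximation for some $\Gamma=O(1+\log m/\log k)$.

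\paragraph{Part 1.}
Lemma~\ref{lem:look} with $\kappa=k$ turns this into a $2\Gamma$-approximation oracle that runs in time $n^{O(k)}\mathrm{poly}(m)$. The ratio for $\PB$ is then $4\Gamma$.

\paragraph{Part 2.}
Let $k=\lfloor\frac12\log_K\log m\rfloor$. If $k<2$, the claimed ratio is $O(\log m)$ and follows from Part 1. So assume $k\ge2$. Using Lemma~\ref{lem:greedy} directly as the oracle gives a polynomial-time $\PB$ algorithm $\mathcal A$ of cost at most $2\Gamma(\OPT+k)$.

Say that box $i$ \emph{serves} $s$ if $v_{is}\le k$. The first $k$ levels of an optimal policy contain at most $K^k\le\sqrt{\log m}$ boxes. These boxes serve every scenario whose optimal cost is at most $k$. By Markov's inequality, such scenarios have total probability $P\ge1-\OPT/k$.

Choose $r=\lceil K^k\ln k\rceil$ boxes greedily, each time maximizing the newly served probability. While the served probability is below $P$, each choice closes at least a $K^{-k}$ fraction of the gap. So the set $Q$ of unserved scenarios satisfies
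\[
p(Q)\le1-P+\frac1k\le\frac{2\OPT}k,
\]
where we used $\OPT\ge1$.

Our policy opens these boxes and stops if it has seen a value at most $k$. Otherwise it runs $\mathcal A$ for the prior conditioned on $Q$. The optimum $\OPT_Q$ of that instance satisfies $p(Q)\OPT_Q\le\OPT$. The total cost is at most
\[
r+k+2\Gamma\,p(Q)(\OPT_Q+k)\le(r+k+6\Gamma)\OPT.
\]
Since $k\le\log\log m$ and $K^k\le\sqrt{\log m}$, this ratio is $O(\log m/\log k)$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lead}]
Fix $\gamma\in(0,1)$ and let $m$ be large in terms of $\gamma$ and $f$. Run the reduction of Theorem~\ref{thm:pb} with accuracy $\gamma$, followed by Claim~\ref{cl:msdt}. At scale $w$ it produces a $\UDT$ instance with $M\le2Cmw$ scenarios, where $w<m$. Let $\alpha=(1+2\gamma)f(m)$.

If $w\le m^\gamma$, use the assumed algorithm. Then $M\le m^{1+2\gamma}$, so the conditions on $f$ give $f(M)\le\alpha$.

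If $w>m^\gamma$, use Lemma~\ref{lem:greedy} with $k=m^{\gamma/2}$. Since $2M\le m^3$, its cost on an instance with optimum $x$ is at most $\frac{216}\gamma(x+m^{\gamma/2})\le\alpha x+w$.

Whenever it calls the oracle, the proof of Lemma~\ref{lem:scale} uses only $\frac52w$ of the allowed $4w$. So that lemma holds at every scale with this $\alpha$ and with $\beta=0$. The proof of Theorem~\ref{thm:pb} uses the oracle only through Lemma~\ref{lem:scale}. The final ratio is therefore $(1+\gamma)(1+2\gamma)f(m)$, which is at most $(1+\e)f(m)$ for small $\gamma$.
\end{proof}

\section{Tests with Non-Unit Costs}\label{app:costs}

All reductions except Theorem~\ref{thm:udt} have been proved in both cost models. For the remaining case we use the polynomial-time $O(\log m)$-approximation for $\DT$ with arbitrary costs and multiway tests \cite{GNR17}. Let $\Lambda=O(\log m)$ be a positive integer that bounds its ratio.

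\begin{proof}[Proof of Theorem~\ref{thm:udt} for arbitrary costs]
In this proof $\delta=1/\lceil5/\e\rceil$. Compute a $\Lambda$-approximate tree $\pi_0$, and let $Y_s=\cost_s(\pi_0)>0$. Build $J'$ with query costs $e_s=\delta Y_s/\Lambda$. By \eqref{eq:optq}, the oracle's policy $\tau$ satisfies $\cost(\tau)\le\alpha(1+\delta)\OPT$.

\paragraph{Constructing the policy.}
Simulate $\tau$, and let $t$ be the total cost in $J'$ of the steps simulated so far, including queries. We add two rules.
\begin{enumerate}
\item Maintain a separate run of $\pi_0$. After each simulated step, advance this run as far as possible while its total cost stays at most $\delta t$.
\item Before each simulated step, check whether at most $\Lambda/\delta^3$ scenarios are live. If so, end the simulation and finish with an optimal tree for the live scenarios.
\end{enumerate}
The optimal tree in the second rule is found by dynamic programming over subsets of the live set. There are at most $2^{\Lambda/\delta^3}=m^{O(1/\delta^3)}$ such subsets.

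\paragraph{Few live scenarios are marked.}
Suppose the check finds more than $\Lambda/\delta^3$ live scenarios. Then the run of $\pi_0$ has not ended, and its next test would take its cost above $\delta t$. All live scenarios have followed this run, so each of them has $Y_s>\delta t$.

Each marked live scenario has therefore contributed $e_s>\delta^2t/\Lambda$ to $t$. So at most $\Lambda/\delta^2$ live scenarios are marked, and at least a $1-\delta$ fraction of the live scenarios are unmarked. In particular, the simulation can continue.

\paragraph{Approximation ratio.}
By \eqref{eq:sim}, the expected final value of $t$ is at most $\cost(\tau)/(1-\delta)$. The tests performed during the simulation cost at most $(1+\delta)t$. The final live sets partition the scenarios. Restricting an optimal tree to each of them shows that the finishing trees have total expected cost at most $\OPT$. Altogether the cost is at most
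\[
\frac{(1+\delta)^2}{1-\delta}\,\alpha\OPT+\OPT\le\bigl((1+\e)\alpha+1\bigr)\OPT.\qedhere
\]
\end{proof}

\end{document}
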